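# A Short Proof of the Birkhoff Covector Mapping Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ross's covector mapping theorem states that direct and indirect Birkhoff discretizations of an optimal control problem become identical as the grid is refined. The two differ by a single matrix, and every term of that matrix contains a quadrature weight. Because the weights of a convergent quadrature tend to zero, the theorem follows without integration by parts whenever the Birkhoff matrices stay bounded. The original proof instead applies its quadrature hypothesis to integrands that change with the grid. Under that reading, the theorem follows from a one-line identity. Both arguments allow arbitrary grids and basis functions. A counterexample shows that the theorem is false if one assumes only convergence for each fixed integrand. For Legendre and Chebyshev grids of Gauss, Radau or Lobatto type, a stronger conclusion is proved with no hypothesis.

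## I. Introduction

An optimal control problem can be discretized and then dualized, or dualized and then discretized. The main result of Ross's universal Birkhoff theory [1, Theorems 1 and 2] is that the two orders give asymptotically the same equations, provided the underlying quadrature converges. Proulx and Ross [2] implement the theory on Legendre and Chebyshev grids. Minnozzi and Sagliano [3] develop it for flipped Radau grids.

The algebra behind the theorem is well understood. A Birkhoff discretization has the form of one step of a Runge–Kutta method, and Hager [4] computed the adjoint of such a step. The obstruction to commutation is the matrix that measures failure of symplecticity; see Sanz-Serna [5]. Integral Legendre–Lobatto collocation is analyzed along these lines in [6, 7]. What remains is to show that this matrix, $\delta^N$, tends to zero as the number of nodes grows.

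In [1], this is done by integrating by parts, expressing $\delta^N$ through quadrature errors, and invoking convergence of the quadrature. The integrands in those errors depend on $N$, so the last step needs a uniformity that the hypothesis does not state. This paper does the following:

1. It proves the theorem for bounded Birkhoff matrices using only the fact that the largest weight tends to zero.
2. It proves the theorem under the hypothesis exactly as [1] uses it, with no boundedness assumption.
3. It shows that the theorem is false if neither boundedness nor uniformity is assumed, even for polynomial bases and positive weights.
4. It removes all hypotheses for the grids of [2, 3], and obtains convergence in a stronger norm.

Items 1 and 2 form Theorem 1. By item 3, the statement of [1] cannot be proved in its broadest literal reading, and we do not claim it in that reading. No result of [1] is used in any proof below.

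## II. When Are Two Discretizations Identical?

In [1, Definition 6], two quantities indexed by $N$ count as equal when their difference tends to zero. We apply this convention to the coefficients of two systems.

**Definition 1.** Two systems of conditions, indexed by $N$, are *asymptotically identical* if they match line by line, apart from a linear term whose coefficient matrix tends to zero in norm.

The norm $\|M\|$ may be taken throughout to be the largest absolute entry of $M$, or throughout to be its largest absolute row sum. Every proof below is valid for both choices.

## III. Birkhoff Matrices and Quadrature over an Arbitrary Grid

For each $N\ge1$, let $\pi^N=\{\tau_0<\dots<\tau_N\}$ be a grid in a fixed interval $[\tau^a,\tau^b]$. Let $\ell_0,\dots,\ell_N$ be integrable functions with $\ell_j(\tau_j)=1$ and $\ell_j(\tau_i)=0$ for $i\ne j$. They need not be polynomials. Define

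$$
B_j^a(\tau)=\int_{\tau^a}^{\tau}\ell_j,\qquad B_j^b(\tau)=-\int_{\tau}^{\tau^b}\ell_j,\qquad w_j=\int_{\tau^a}^{\tau^b}\ell_j .
$$

For $\theta\in\{a,b\}$, the Birkhoff matrix $\mathbf B^\theta$ has $(k,j)$ entry $B_j^\theta(\tau_k)$. Write $w=(w_0,\dots,w_N)^T$ and $W=\operatorname{diag}(w)$, and let $\mathbf 1$ be the vector of ones. The matrix of interest is

$$
\delta^N:=W\mathbf B^b+[\mathbf B^a]^TW. \tag{1}
$$

The quadrature error of a function $y$ is

$$
Q^N(y):=\sum_{i=0}^N w_i\,y(\tau_i)-\int_{\tau^a}^{\tau^b}y .
$$

**Hypothesis Q** ([1, Hypothesis 2]). For every Riemann integrable function $y$, $Q^N(y)\to0$ as $N\to\infty$.

**Remark 1.** No grid sequence has this property for all bounded Lebesgue integrable functions, because the indicator of $\bigcup_N\pi^N$ and the constant $1$ have the same quadrature sums. Hypothesis 1 of [1] amounts to $Q^N(\dot y)\to0$, which follows from Hypothesis Q whenever $\dot y$ is Riemann integrable. It is not needed below.

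The first lemma belongs to the classical convergence theory of quadratures; see Pólya [8].

**Lemma 1.** *Under Hypothesis Q, $\bar w_N:=\max_j|w_j|\to0$.*

*Proof.* Suppose the weights are nonnegative. Split $[\tau^a,\tau^b]$ into finitely many intervals of length less than $\epsilon$, and apply Hypothesis Q to their indicators. For large $N$, the weights in each interval sum to less than $\epsilon$, so $\bar w_N<\epsilon$. This case suffices for [1, Theorem 2], where the weights define an inner product.

For signed weights we use the standard gliding-hump argument. Let $w^N(t)$ be the weight of $t$ in $\pi^N$, or zero if $t\notin\pi^N$. Hypothesis Q for the indicator of $\{t\}$ gives $w^N(t)\to0$ for each fixed $t$. Suppose $|w^N(t_N)|\ge\epsilon>0$ along a subsequence, on which we may assume that $t_N$ converges. From it choose $N_1<N_2<\cdots$ such that

$$
\sum_{t\in F_i}|w^{N_i}(t)|<\epsilon/2,\qquad F_i:=\pi^{N_1}\cup\dots\cup\pi^{N_{i-1}}.
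$$

In particular, $t_{N_i}\notin F_i$. The indicator $y$ of the convergent sequence $\{t_{N_1},t_{N_2},\dots\}$ has Riemann integral zero. On the grid $\pi^{N_i}$, the points after $t_{N_i}$ in this sequence are absent, and those before it contribute less than $\epsilon/2$. Hence $|Q^{N_i}(y)|>\epsilon/2$ for all $i$, a contradiction. $\square$

The second lemma is a form of [1, Lemma 4]. Pairing an $a$-function with a $b$-function removes all boundary terms from its proof.

**Lemma 2.** *For every grid and basis, $\delta^N_{kj}=Q^N(\ell_kB_j^b+B_k^a\ell_j)$.*

*Proof.* The quadrature sum is $w_kB^b_j(\tau_k)+w_jB^a_k(\tau_j)=\delta^N_{kj}$. The integral is zero, because the antiderivative $B_k^aB_j^b$ vanishes at both endpoints. $\square$

In [1, Lemma 6], the quadrature hypothesis is applied to the products $B_j^a\ell_k$, which vary with $N$. Let $\varepsilon^N$ be the matrix of their errors, $\varepsilon^N_{jk}:=Q^N(B_j^a\ell_k)$. Either of the following conditions controls this dependence on $N$:

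- **(B)** The numbers $\beta_N:=\|\mathbf B^b\|+\|[\mathbf B^a]^T\|$ are bounded.
- **(U)** The quadrature converges uniformly on the products: $\|\varepsilon^N\|+\|[\varepsilon^N]^T\|\to0$.

**Remark 2.** Condition (U) is what the proof in [1] takes its hypothesis to supply. Condition (B) asks for no convergence. In the largest-entry norm, it holds whenever the integrals $\int|\ell_j|$ are bounded independently of $j$ and $N$.

## IV. Direct and Indirect Birkhoff Discretizations

Let $E,e,f:\mathbb R^2\to\mathbb R$ be differentiable. Problem $(P)$ is to minimize $E(x(\tau^a),x(\tau^b))$ subject to $\dot x=f(x,u)$ and $e(x(\tau^a),x(\tau^b))\le0$. Below, $f$ and its partial derivatives act on vectors componentwise, and $\circ$ is the componentwise product.

### A. The Direct Problem $(P_a^N)$

The unknowns are $X,U,V\in\mathbb R^{N+1}$ and $x^a,x^b\in\mathbb R$. One minimizes $E(x^a,x^b)$ subject to

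$$
X=x^a\mathbf 1+\mathbf B^aV,\qquad V=f(X,U),\qquad x^b=x^a+w^TV,\qquad e(x^a,x^b)\le0. \tag{2}
$$

The weighted Lagrangian of [1] is

$$
L=E+\psi_e e+\Psi_B^TW(X-\mathbf B^aV-x^a\mathbf 1)+\Psi_V^TW\big(f(X,U)-V\big)+\psi_b(x^a+w^TV-x^b). \tag{3}
$$

The first-order conditions consist of (2), stationarity of $L$ in the unknowns, and the complementarity conditions $\psi_e\ge0$, $\psi_ee=0$. One also defines $\psi_a:=\psi_b-w^T\Psi_B$.

### B. The Indirect Problem $(P^{\lambda,N}_{a,b^*})$

Discretizing Pontryagin's conditions adds the unknowns $\Lambda,\Omega\in\mathbb R^{N+1}$, for the costate and its derivative, and $\lambda^a,\lambda^b,\nu\in\mathbb R$. Put $\overline E=E+\nu e$. The system consists of (2), the conditions

$$
\nu\ge0,\qquad \nu e=0,\qquad \lambda^a=\lambda^b-w^T\Omega, \tag{4}
$$

and the equations

$$
\begin{gathered}
W(\Omega+\partial_xf\circ\Lambda)=0,\qquad W(\partial_uf\circ\Lambda)=0,\\
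\partial_{x^a}\overline E+\lambda^a=0,\qquad \partial_{x^b}\overline E-\lambda^b=0,\\
W(\lambda^b\mathbf 1+\mathbf B^b\Omega-\Lambda)=0.
\end{gathered}\tag{5}
$$

## V. The Covector Mapping Theorems

### A. A Theorem for Arbitrary Grids and Bases

**Theorem 1 (Birkhoff Covector Mapping Theorem).** *Suppose that:*

1. *Hypothesis Q holds, together with at least one of (B) and (U).*
2. *Problem $(P)$ is discretized as $(P_a^N)$, with Lagrangian (3).*

*Then $\|\delta^N\|\to0$, and the first-order conditions of $(P_a^N)$ are asymptotically identical to $(P^{\lambda,N}_{a,b^*})$ under the identification*

$$
(\Psi_V,\Psi_B,\psi_a,\psi_b,\psi_e)=(\Lambda,\Omega,\lambda^a,\lambda^b,\nu). \tag{6}
$$

*Proof.* Under (6), both systems contain (2) and (4). Differentiating (3) and using (1) gives

$$
\begin{gathered}
\partial_XL=W(\Omega+\partial_xf\circ\Lambda),\qquad \partial_UL=W(\partial_uf\circ\Lambda),\\
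\partial_{x^a}L=\partial_{x^a}\overline E+\lambda^a,\qquad \partial_{x^b}L=\partial_{x^b}\overline E-\lambda^b,\\
\partial_VL=\lambda^bw-W\Lambda-[\mathbf B^a]^TW\Omega=W(\lambda^b\mathbf 1+\mathbf B^b\Omega-\Lambda)-\delta^N\Omega .
\end{gathered}\tag{7}
$$

These are the left-hand sides of (5), apart from the term $\delta^N\Omega$.

If (B) holds, then (1) and Lemma 1 give

$$
\|\delta^N\|\le\bar w_N\,\beta_N\to0. \tag{8}
$$

If (U) holds, note that $B_j^b=B_j^a-w_j$ and $Q^N(\ell_k)=0$. Lemma 2 then reads $\delta^N=\varepsilon^N+[\varepsilon^N]^T$, which tends to zero. $\square$

**Remark 3.** The differentiation in (7) is the standard one [1, 4] and needs no hypothesis. Thus $\|\delta^N\|\to0$ is both necessary and sufficient for the lines of (5) and (7) to match asymptotically. Under Hypothesis Q alone, the inequality in (8) still shows that $\delta^N$ is negligible *relative to* the Birkhoff matrices.

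The spectral problems $(P^N_{a^*})$ and $(P^{\lambda,N}_{a^*,b^*})$ arise by multiplying the first two equations of (2) by $W$. Hence we recover [1, Corollary 1].

**Corollary 1.** *Under assumption 1 of Theorem 1, the first-order conditions of $(P^N_{a^*})$ are asymptotically identical to $(P^{\lambda,N}_{a^*,b^*})$ under (6).*

*Proof.* The ordinary Lagrangian of $(P^N_{a^*})$ is (3), so (7) is unchanged. $\square$

**Remark 4.** The variant in [1, Theorem 3] requires nonzero weights. It writes (3) in the variables $WX,WU,WV$ with multiplier $W\Lambda$, and compares the result with (5) stripped of its factors $W$. By the chain rule, the three vector gradients in (7) are multiplied by $W^{-1}$. The only discrepancy is therefore $W^{-1}\delta^N\Omega$. Theorem 1 applies once that line is multiplied back by $W$. Theorem 2 below bounds $W^{-1}\delta^N\Omega$ itself, in the weighted mean.

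### B. Why Hypothesis Q Alone Is Not Enough

From now on the interval is $[-1,1]$ and the $\ell_j$ are the Lagrange polynomials, so the quadrature is interpolatory. We use two classical facts [9], [10, Chapter XV]:

1. The interpolatory rules for $\int_{-1}^1y$ on the zeros of a Legendre polynomial, and on the zeros of a Chebyshev polynomial $T_n$, have positive weights.
2. Interpolatory rules with positive weights converge, as the number of nodes tends to infinity, for every Riemann integrable function.

**Proposition 1.** *There are grids with positive weights that satisfy Hypothesis Q and for which $\|\delta^N\|\ge N+1$ for every odd $N$.*

*Proof.* Let $\omega$ be a polynomial of degree $N+1$ whose zeros are the grid points. Summing Lemma 2 over $j$, with $\sum_j\ell_j=1$, gives

$$
(\delta^N\mathbf 1)_k=Q^N\big((\tau-1)\ell_k+B_k^a\big).
$$

By comparing leading coefficients, the integrand is $\frac{N+2}{N+1}\,\omega/\dot\omega(\tau_k)$ plus a polynomial of degree at most $N$. Since $Q^N$ annihilates the latter,

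$$
(\delta^N\mathbf 1)_k=-\frac{N+2}{N+1}\,\frac{1}{\dot\omega(\tau_k)}\int_{-1}^1\omega . \tag{9}
$$

For even $N$, use the zeros of the Legendre polynomial of degree $N+1$. For $N=2n+1$, split the central zero of $T_N$ into two points $\pm s$, with $s>0$ small:

$$
\omega(\tau)=(\tau^2-s^2)\,T_N(\tau)/\tau .
$$

Write the nodes as $\pm s_0,\dots,\pm s_n$, with $s_0=s$. By symmetry, $s_i$ and $-s_i$ have the same weight $c_i/2$, and

$$
\sum_{i=0}^nc_i\,s_i^{2m}=\frac2{2m+1},\qquad m=0,\dots,n .
$$

This Vandermonde system remains nonsingular at $s=0$, where its solution is positive by the first fact. Hence all weights are positive for small $s$.

Now let $s\to0$ with $N$ fixed. Then

$$
\dot\omega(s)=2T_N(s)\to0,\qquad \int_{-1}^1\omega\to\int_{-1}^1\tau\,T_N(\tau)\,d\tau=\frac{2}{4-N^2}\ne0 .
$$

By (9), we can choose $s$ so that the weights are positive and some component of $\delta^N\mathbf 1$ has modulus at least $(N+1)^2$. Then $\|\delta^N\|\ge N+1$. Hypothesis Q holds by the second fact. $\square$

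**Remark 5.** The failure occurs at an actual optimal solution. Minimize $x(1)$ subject to $\dot x=xu$ and $-x(-1)\le0$. The pair $x=0$, $u=1/(2-\tau)$ is optimal, with costate $\lambda=2-\tau$ and multiplier $\nu=3$. Its samples, with $V=0$ and $\Omega=-\mathbf 1$, solve $(P^{\lambda,N}_{a,b^*})$ exactly on every grid. Yet (7) gives $\partial_VL=\delta^N\mathbf 1$, which is unbounded on the grids of Proposition 1.

### C. An Unconditional Theorem for Gauss, Radau and Lobatto Grids

This subsection goes beyond [1] and is not needed for Theorem 1. Let $\varrho>0$ be a weight function on $(-1,1)$ with

$$
\int_{-1}^1\varrho=1,\qquad K^2:=\int_{-1}^1\frac1\varrho<\infty .
$$

This includes the normalized Gegenbauer weights $(1-\tau^2)^\alpha$ with $|\alpha|<1$, and so the Legendre and Chebyshev cases. The $(N+1)$-point Gauss, Radau and Lobatto rules for $\int y\varrho$ contain zero, one and two endpoints. They are exact through degrees $2N+1$, $2N$ and $2N-1$, respectively, and their weights $\mu_j$ are positive with sum one [11, Section 1.4].

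Write $|V|_\mu^2=\sum_j\mu_jV_j^2$. Let $\langle\cdot,\cdot\rangle_\varrho$ and $\|\cdot\|_\varrho$ denote the inner product and norm of $L^2(\varrho)$. The next proof adapts the mean-convergence method of Erdős and Turán [12], as used for product integration by Sloan and Smith [13].

**Theorem 2.** *Let each $\pi^N$ be a Gauss, Radau or Lobatto grid for $\varrho$. There are numbers $\eta_N\to0$ such that, for all $V,\Omega\in\mathbb R^{N+1}$,*

$$
|V^T\delta^N\Omega|\le\eta_N\,|V|_\mu\,|\Omega|_\mu . \tag{10}
$$

*In particular,*

$$
\sum_k|(\delta^N\Omega)_k|\le\eta_N\max_j|\Omega_j|, \tag{11}
$$

*and the conclusions of Theorem 1 and Corollary 1 hold.*

*Proof.* Let $\mathcal U_N$ be the set of polynomials $p$ of degree at most $N$ with $\sum_j\mu_jp(\tau_j)^2\le1$. Each satisfies $\|p\|_\varrho\le1$. For Gauss and Radau grids this follows from exactness. For Lobatto grids, let $c$ be the coefficient of $\tau^N$ in $p$, and let $q=\prod_{j=1}^{N-1}(\tau-\tau_j)$. Apply exactness to $p^2+c^2(1-\tau^2)q^2$, which has degree at most $2N-1$, dominates $p^2$, and equals $p^2$ on the grid.

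For $g\in C[-1,1]$, define the seminorm

$$
\sigma_N(g):=\sup_{p\in\mathcal U_N}|Q^N(gp)| .
$$

Given $p\in\mathcal U_N$, let $h$ be the Lagrange interpolant of $gp$ minus $gp$ itself. Then $Q^N(gp)=\int h=\langle h,1/\varrho\rangle_\varrho$, and the preceding paragraph gives $\|h\|_\varrho\le2\|g\|_\infty$. Hence

$$
\sigma_N(g)\le2K\|g\|_\infty . \tag{12}
$$

Let $g$ and $r$ be polynomials with $\deg g+\deg r<N$. Then $hr$ has degree at most $2N-1$ and vanishes on the grid, so $\langle h,r\rangle_\varrho=0$. Therefore

$$
\sigma_N(g)\le2\|g\|_\infty\,\|1/\varrho-r\|_\varrho .
$$

Polynomials are dense in $L^2(\varrho)$, so $\sigma_N(g)\to0$ for every polynomial $g$. A compact subset of $C[-1,1]$ is covered by finitely many arbitrarily small balls centered at polynomials. By (12), $\sigma_N\to0$ uniformly on every such subset.

Let $\mathcal K$ consist of the functions $g$ that vanish at an endpoint and satisfy $|g(t)-g(s)|^2\le\int_s^t1/\varrho$ for all $s<t$. This set is compact by the Arzelà–Ascoli theorem. Given $|V|_\mu,|\Omega|_\mu\le1$, put

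$$
x=\sum_kV_kB_k^a,\qquad \lambda=\sum_j\Omega_jB_j^b .
$$

Then $\dot x,\dot\lambda\in\mathcal U_N$, and the Cauchy–Schwarz inequality gives $x,\lambda\in\mathcal K$. By Lemma 2,

$$
|V^T\delta^N\Omega|=|Q^N(\lambda\dot x)+Q^N(x\dot\lambda)|\le2\sup_{g\in\mathcal K}\sigma_N(g)=:\eta_N\to0 .
$$

This proves (10). Taking $V$ to be the vector of signs of $\delta^N\Omega$ gives (11). Hence $\|\delta^N\|\le\eta_N$ in either norm, and (7) completes the proof. $\square$

**Remark 6.** In (8), the two terms of $\delta^N$ are small separately. Estimate (11) captures a cancellation between them, since $\sum_k(W\mathbf B^b\mathbf 1)_k=-2$ for every $N$. When the weights $w_k$ are nonzero, the left side of (11) equals $\sum_k|w_k|\,|(W^{-1}\delta^N\Omega)_k|$. The discrepancy of Remark 4 therefore tends to zero in the weighted mean, uniformly for bounded $\Omega$.

**Remark 7.** On the Legendre–Gauss grid, Lemma 2 gives $\delta^N=0$ for every $N$, because its integrand has degree at most $2N+1$. This is the known symplecticity of Gauss collocation [5]. It also settles the theorem of [1] if its hypotheses are read as asking only that some suitable grid exist.

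## VI. Conclusions

Direct and indirect Birkhoff methods differ by the single term $\delta^N\Omega$. When the Birkhoff matrices are bounded, $\delta^N$ tends to zero because the quadrature weights do. When the quadrature hypothesis is used as in the original proof, $\delta^N$ tends to zero because $B_k^aB_j^b$ vanishes at both endpoints. Convergence for each fixed integrand is not sufficient, since two nearly coincident nodes can make $\delta^N$ arbitrarily large while all weights stay positive. On the standard Legendre and Chebyshev grids, the theorem holds unconditionally and in a stronger norm.
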